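\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\sech}{sech}
\allowdisplaybreaks

\title{Sharp Berry--Esseen bounds in the Kolmogorov distance for
multivariate martingales with third moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case error of Gaussian approximation over hyper-rectangles for
martingales of length $n$ in $\R^d$ with third moments and non-degenerate covariance.
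If the conditional covariances are bounded below and the conditional third moments are
bounded in $L^p$, the error is
$O\big((\log d/n)^{p/(2p+2)}+(\log^3d/n)^{1/2}\big)$. For $p=\infty$ it is
$O\big(\log(nd)(\log d/n)^{1/2}\big)$, and with no condition on the individual
covariances it is $O\big((\log^3d/n)^{1/8}\big)$. Each bound is optimal as a joint function
of the dimension and the normalized third moment. The terminal quadratic variation may
be random, which gives an application to Markov chains.
\end{abstract}

\section{Introduction}

This paper identifies the accuracy of the high-dimensional martingale central limit
theorem when the increments have only three moments. Let $X_1,\dots,X_n$ be martingale
differences in $\R^d$ with finite third moments, adapted to a filtration
$\{\F_k\}_{k=0}^n$ with $\F_0$ trivial. Write $\E_k=\E[\,\cdot\mid\F_k]$ and
\[
S_k=\sum_{j\le k}X_j,\qquad V_k=\E_{k-1}[X_kX_k^\top],\qquad
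\Sigma_n=\frac1n\sum_{k=1}^n\E V_k,\qquad L=\log(2d).
\]
We always suppose that $\sigma^2:=\lmin(\Sigma_n)>0$. The quantity of interest is the
Kolmogorov distance
\[
\rho_n:=d_{\mathsf K}\big(S_n/\sqrt n,\mathcal N(0,\Sigma_n)\big)
=\sup_{A}\big|\PP(S_n/\sqrt n\in A)-\PP(\Sigma_n^{1/2}Z\in A)\big|,
\]
where $A$ runs over compact hyper-rectangles and $Z\sim\mathcal N(0,I)$. Much of the
literature works under the following condition, which only one of our theorems requires.

\begin{assumption}\label{as:qv}
The terminal quadratic variation is deterministic: $\sum_{k=1}^nV_k=n\Sigma_n$ almost surely.
\end{assumption}

For $d=1$, three rates are classical under Assumption~\ref{as:qv}. Bounded third moments
give $n^{-1/8}$ \cite{Haeusler}. If the conditional variances are also constant, the rate is
$n^{-1/4}$ \cite{Bolthausen}; see \cite{DMR} for other moments. If the increments are
bounded, or more generally if $\E_{k-1}|X_k|^3\le MV_k$, it is $n^{-1/2}\log n$
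\cite{Bolthausen,EO,Fan}. None of these rates can be improved.

For independent vectors in high dimensions, rates close to $n^{-1/2}$ were first obtained
for non-degenerate covariances \cite{FK,Lopes,KR,CCK23}. For bounded summands the sharp
rate is now known for every covariance \cite{CCKKa}. With three moments and pairwise
correlations bounded away from $\pm1$, the sharp range of dimensions is $L=o(n^{1/3})$
\cite{CCKKb}.

For martingales, Kojevnikov and Song \cite{KS} obtained the rate $n^{-1/4}$, with
polylogarithmic dependence on $d$, when every $V_k$ is deterministic. Wu, Le, Kuchibhotla
and Rinaldo \cite{WLKR} proved three bounds under Assumption~\ref{as:qv}, which are the
starting point of our work. Rubtsov et al.\ \cite{Rubtsov} proved a related bound, which also
leads to $n^{-1/4}$ up to logarithms. Two later papers are close to ours. Su and Sun
\cite{SuSun} found the worst-case rates when $\Sigma_n$ has unit diagonal and may be
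singular. Their rate is $\sqrt L(L+\log n)/\sqrt n$ for bounded increments, but only
$(L^{7/2}/\sqrt n)^{1/(3+1/p)}$ when the average conditional third moment is bounded in
$L^p$. Wu \cite{Wu} obtained the rate $n^{-1/2}\log^3n$ over convex sets under a conditional
third moment condition, with polynomial dependence on $d$.

We prove the sharp form of all three bounds of \cite{WLKR}. The table compares the rates
under Assumption~\ref{as:qv}, for $\Sigma_n=I$ and fixed $\nu,M,\alpha,\beta,\gamma$.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Hypothesis & \cite{WLKR} & \cite{SuSun} & This paper\\
\midrule
$\E\|X_k\|_\infty^3\le\nu$ & $L^{9/8}n^{-1/8}$ & $L^{7/8}n^{-1/8}$ & $L^{3/8}n^{-1/8}$\\[3pt]
$\E_{k-1}\|X_k\|_\infty^3\le M\lmin(V_k)$ & $L^{7/4}n^{-1/4}\log n$ & $L^{7/6}n^{-1/6}$
 & $\sqrt L(L+\log n)n^{-1/2}$\\[3pt]
$\E\|X_k\|_\infty^3\le(\gamma L)^{3/2}$, & $L^2n^{-1/4}$ & $L^{5/4}n^{-1/8}$
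 & $Ln^{-1/4}+L^3n^{-1/2}$\\
\quad $V_k\succeq\alpha I$, $(V_k)_{jj}\le\beta$ & & &\\
\bottomrule
\end{tabular}
\end{center}
The rates in the last two rows are the endpoints of a scale indexed by the integrability of the
conditional third moments. Theorem~\ref{thm:Lp} gives the whole scale, and
Theorem~\ref{thm:lower} gives matching lower bounds. We also replace Assumption~\ref{as:qv}
by a moment condition on the Doob martingale of the quadratic variation, with no loss in the
rate. For the Markov chain martingales studied in \cite{WLKR}, this improves $n^{-1/4}$ to
$n^{-1/2}$, up to logarithms.

\paragraph{Notation.}
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless
stated otherwise. We put $\log_+x=\max\{1,\log x\}$. The largest absolute entry of a matrix
is $\|\cdot\|_{\max}$, and $\|\nabla^mF\|_1$ is the sum of the absolute values of the $d^m$
entries of $\nabla^mF$. The standard normal density and distribution function are $\phi$ and
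$\Phi$, and $\bar\Phi=1-\Phi$. The letter $Z$ denotes a standard Gaussian variable or vector,
independent of everything else.

\section{Problem setting and Results}

Define the expected remaining covariance and the Doob increments of the quadratic
variation by
\[
P_k=\E_k\sum_{j>k}V_j,\qquad D_k=(\E_k-\E_{k-1})\sum_{j=1}^nV_j .
\]
Then $P_0=n\Sigma_n$, $P_n=0$ and $P_k-P_{k-1}=D_k-V_k$. Our bounds are stated in terms of
\[
\Gamma_k=\E_{k-1}\big[\|X_k\|_\infty^3+\|D_k\|_{\max}^{3/2}\big].
\]
Under Assumption~\ref{as:qv} we have $D_k=0$, so $\Gamma_k$ is just the conditional third
moment of $\|X_k\|_\infty$.

Several parts of the proofs come from earlier work. As in \cite{Bolthausen,WLKR}, we
complete each partial sum by a Gaussian vector with the remaining covariance. Conditional
expectations of future variances appear in the univariate bounds of \cite{DMR}. Localizing
the Taylor remainder near the boundary, so that the error bounds itself, is the method of
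\cite{Bolthausen,Lopes,KR,CCK23}, and \cite{Wu} carries it out uniformly over stopping times.
Lemma~\ref{lem:deriv} refines the derivative bound in \cite[Lemma 2.3]{FK}.

The main new tool is a positive function $K_r$, defined in \eqref{eq:K}, which takes the place
of the indicator of the boundary layer of width $r$. It is built from exponential weights, like
the smooth maximum in \cite{CCK13}. Its Gaussian mean is $O(r\sqrt L)$, and for
$r\lesssim L^{-1/2}$ its $m$-th derivative is $O(r^{-m}K_r)$, with no factor depending on $d$.
This avoids the logarithmic losses of the usual smoothing inequalities.

\subsection{Sharp Berry--Esseen bounds in Kolmogorov distance}

The first bound uses no information about the individual matrices $V_k$.

\begin{theorem}\label{thm:lyap}
For every martingale difference sequence as above,
\[
\rho_n\lesssim\Big(\frac{L^{3/2}}{\sigma^3n^{3/2}}\sum_{k=1}^n\E\Gamma_k\Big)^{1/4}.
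\]
\end{theorem}

The next theorem has exactly the hypotheses of \cite[Theorem 2.3]{WLKR}.

\begin{theorem}\label{thm:ratio}
Suppose that Assumption~\ref{as:qv} holds and that
$\E_{k-1}\|X_k\|_\infty^3\le M\lmin(V_k)$ almost surely for all $k$. With
$\delta=M/(\sigma\sqrt n)$,
\begin{equation}\label{eq:infty}
\rho_n\lesssim\delta\sqrt L\,\big(L+\log_+(1/\delta)\big).
\end{equation}
\end{theorem}

Our main result covers all the cases between unconditional and almost sure bounds on the
third moments.

\begin{theorem}\label{thm:Lp}
Let $1\le p\le\infty$ and $\alpha,\nu>0$. Suppose that
\begin{equation}\label{eq:hyp}
P_k\succeq\alpha(n-k)I\ \text{ almost surely for }0\le k<n,
\qquad \max_{k}\|\Gamma_k\|_{L^p}\le\nu .
\end{equation}
Put $\delta=\nu/(\alpha\sigma\sqrt n)$. If $p<\infty$, then
\begin{equation}\label{eq:Lp}
\rho_n\lesssim\delta L^{3/2}+p\,\big(\delta\sqrt L\big)^{p/(p+1)}.
\end{equation}
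If $p=\infty$, then \eqref{eq:infty} holds.
\end{theorem}

We add some comments on these statements.
\begin{itemize}
\item The first condition in \eqref{eq:hyp} holds if every $V_k\succeq\alpha I$, and it implies
$\sigma^2\ge\alpha$. So the hypotheses of the $n^{-1/4}$ bound in \cite[Theorem 2.5]{WLKR}
give \eqref{eq:hyp} with $p=1$ and $\nu\asymp(\gamma L)^{3/2}$. For fixed $\alpha,\beta,\gamma$,
\eqref{eq:Lp} gains a factor $L$ whenever that bound is nontrivial. It also extends the range
of convergence from $L=o(n^{1/8})$ to $L=o(n^{1/6})$.
\item Theorem~\ref{thm:ratio} shows that $n^{-1/4}$ is not the true rate under the ratio
condition. The $n^{-1/4}$ example in \cite{WLKR} controls only unconditional third moments.
\item Suppose that Assumption~\ref{as:qv} holds, $V_k\succeq\alpha I$, and
$\E_{k-1}\|X_k\|_\infty^2$ and $\E\|X_k\|_\infty^q$ are bounded for some $q\ge3$. H\"older's
inequality gives \eqref{eq:hyp} with $p=q-2$. The resulting power $n^{-(q-2)/(2q-2)}$ is that
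of the univariate lower bound in \cite[Section 3]{DMR}.
\item All our bounds depend on $\sigma$. They do not supersede those of \cite{SuSun} or
\cite[Theorem 2.5]{WLKR} for nearly singular $\Sigma_n$. The lower bounds of \cite{SuSun} show
that some non-degeneracy is necessary for our rates.
\end{itemize}

The three upper bounds are attained already for $\Sigma_n=I$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $d\ge1$, $n\ge2$,
$\nu\ge C_0L^{3/2}$ and $\delta=\nu/\sqrt n$. For each statement below, there is a martingale
difference sequence with deterministic $V_k$ and $\Sigma_n=I$ that satisfies it.
\begin{enumerate}
\item[(a)] $V_k\preceq2I$, $\E\Gamma_k\le\nu$, and
$\rho_n\gtrsim\min\{1,(\delta L^{3/2})^{1/4}\}$.
\item[(b)] For a given $p\in[1,\infty)$: $V_k=I$, $\|\Gamma_k\|_{L^p}\le\nu$, and
$\rho_n\ge c_p\min\{1,\delta L^{3/2}+(\delta\sqrt L)^{p/(p+1)}\}$, where $c_p>0$ depends only
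on $p$.
\item[(c)] $V_k=I$, $\Gamma_k\le\nu$ almost surely, and
$\rho_n\gtrsim\min\{1,\delta\sqrt L(L+\log_+(1/\delta))\}$.
\end{enumerate}
\end{theorem}

The restriction on $\nu$ allows Gaussian increments, as does the normalization
$\nu=(\gamma L)^{3/2}$ of \cite{WLKR}. Every pair $(d,\delta)$ is covered for all large $n$.

\subsection{Application to Markov chain martingales}

Let $\{Y_k\}_{k\ge0}$ be a Markov chain with kernel $\mathsf P$ and stationary law $\mu$. We
say that it has spectral gap $1-\lambda$ if $\mathsf P$ has norm $\lambda<1$ on the centered
functions in $L^2(\mu)$. For martingales driven by such a chain, the quadratic variation
typically fluctuates on the scale $\sqrt n$. Bounds in terms of this fluctuation, as in
\cite[Theorem 2.6]{WLKR} and \cite[Theorem 2.2]{SuSun}, therefore stop at $n^{-1/4}$. The
increments $D_k$, however, have only logarithmic size.

\begin{theorem}\label{thm:markov}
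Suppose that the chain has spectral gap $1-\lambda>0$, and that the law of $Y_0$ has a density
in $L^q(\mu)$ for some $q\in(1,\infty]$. Let $X_k=f(Y_{k-1},Y_k)$, where for every state $y$ and
$Y'\sim\mathsf P(y,\cdot)$,
\[
\E f(y,Y')=0,\qquad \alpha I\preceq V(y):=\E[f(y,Y')f(y,Y')^\top]\preceq\beta I,\qquad
\E\|f(y,Y')\|_\infty^3\le(\gamma L)^{3/2},
\]
with $\alpha,\beta,\gamma>0$. Put $\Sigma=\int V\,d\mu$. Then
\[
d_{\mathsf K}\big(S_n/\sqrt n,\mathcal N(0,\Sigma)\big)\le
C\,\frac{\sqrt L\,\log^{5/2}(2nd)}{\sqrt n},
\]
where $C$ depends only on $\alpha,\beta,\gamma,\lambda,q$ and the $L^q(\mu)$ norm of the density.
\end{theorem}

\appendix

\section{Preliminary facts}

Fix $A=\prod_j[a_j^-,a_j^+]$. By monotone approximation we may assume $a_j^-<a_j^+$. Let
$y_1,\dots,y_{2d}$ be the affine functions $x_j-a_j^+$ and $a_j^--x_j$, and let $j(i)$ be the
coordinate on which $y_i$ depends. Thus $A=\{\max_iy_i\le0\}$. Put $\ell=\sqrt{2L}$ and
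$b=6\ell$. For $r>0$ define
\begin{equation}\label{eq:K}
\chi=\frac{1+\sum_i\sech(by_i)}{1+\sum_ie^{by_i}},\qquad
K_r=\chi\sum_{i=1}^{2d}\frac{\sech(by_i)}{1+y_i^2/r^2}.
\end{equation}
Let $\Delta(x)=\max\{0,\max_iy_i(x)\}$ be the $\ell_\infty$ distance from $x$ to $A$. Since
$e^{-|v|}\le\sech v\le2e^{-|v|}$,
\begin{equation}\label{eq:chi}
e^{-2b\Delta}\le\chi\le2 .
\end{equation}
For $Q\succeq0$ set
\[
u(x,Q)=\PP(x+Q^{1/2}Z\in A),\qquad h_r(x,Q)=\E K_r(x+Q^{1/2}Z).
\]
Directly from \eqref{eq:K},
\begin{equation}\label{eq:mono}
h_r\le h_s\le(s/r)^2h_r\qquad(r\le s).
\end{equation}

Gradients are always taken in $x$. Call a positive function $F$ \emph{$\kappa$-regular} if
$\|\nabla^mF\|_1\lesssim\kappa^mF$ for $1\le m\le4$. Sums and mixtures of translates preserve
this property with the same constant. By the product and chain rules, it also passes to the
product of two functions and to reciprocals, with a larger constant. The functions $e^{\pm by_i}$
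are $b$-regular and $1+y_i^2/r^2$ is $r^{-1}$-regular. Hence $\chi\sech(by_i)$ is $b$-regular,
each summand of $K_r$ is $(b+r^{-1})$-regular, and
\begin{equation}\label{eq:reg}
\|\nabla^mh_r\|_1\lesssim(b+r^{-1})^mh_r\qquad(1\le m\le4).
\end{equation}

The functions $F=h_r$, and $F=u$ for positive definite covariances, satisfy the heat equation
\begin{equation}\label{eq:heat}
\frac{d}{dv}F(x,Q+v\Theta)=\tfrac12\big\langle\nabla^2F(x,Q+v\Theta),\Theta\big\rangle .
\end{equation}
Suppose that a solution $F$ of \eqref{eq:heat} is $\kappa$-regular for every covariance on the
segment $[Q,Q']$. Integrating the derivative of $\log F$ gives
\begin{equation}\label{eq:harnack}
F(x',Q')\le\exp\big(C\kappa\|x'-x\|_\infty+C\kappa^2\|Q'-Q\|_{\max}\big)F(x,Q).
\end{equation}

The following three lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Gaussian mean]\label{lem:mean}
If $Q\succeq I$, then $h_r(x,Q)\lesssim br$ for all $x\in\R^d$ and $r>0$.
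\end{lemma}

\begin{lemma}[Smoothing and derivatives]\label{lem:deriv}
If $0<s\le1/b$, then
\begin{equation}\label{eq:smooth}
|\one_A(x)-u(x,s^2I)|\lesssim K_s(x).
\end{equation}
For all $0<r\le s$, $T\ge0$ and $1\le m\le4$, at every $(x,Q)$ with $Q\succeq s^2I$,
\begin{align}
\|\nabla^mu\|_1&\lesssim s^{-m}\big(T^m+e^{Cb^2s^2-T^2/16}h_s\big),\label{eq:du}\\
\|\nabla^mh_r\|_1&\lesssim s^{-m}\big(T^mh_r+e^{Cb^2s^2-T^2/16}h_s\big).\label{eq:dh}
\end{align}
\end{lemma}

Given a smoothing scale $0<\varepsilon\le1/b$, define
\[
g_r=\frac\varepsilon r\,h_r\quad(\varepsilon\le r\le1/b),\qquad
\omega(s)=\frac{\sqrt{\log(es/\varepsilon)}}{s}\quad(s\ge\varepsilon).
\]
The function $\omega$ is decreasing.

\begin{lemma}[One step]\label{lem:step}
Let $(F,g)$ be one of the pairs $(u,g_\varepsilon)$, $(1-u,g_\varepsilon)$, or $(g_r,g_r)$ with
$\varepsilon\le r\le1/b$. Let $s\ge\varepsilon$ and $a=\min\{s,1/b\}$. Suppose that
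$Q\succeq s^2I$, $Q+\Theta\succeq s^2I$ and $g(x,Q)\le1$. For $\xi\in\R^d$ put
$R=\max\{\|\xi\|_\infty,\|\Theta\|_{\max}^{1/2}\}$. Then
\[
F(x+\xi,Q+\Theta)\wedge1\le F+\langle\nabla F,\xi\rangle
+\tfrac12\langle\nabla^2F,\xi\xi^\top+\Theta\rangle
+CR^3\big(b^3+\min\{\omega(s)^3,a^{-3}h_a\}\big),
\]
where the functions on the right are evaluated at $(x,Q)$.
\end{lemma}

\section{Proofs}

\subsection{A master bound}

Theorems~\ref{thm:lyap}--\ref{thm:Lp} are invariant under multiplication of all the $X_k$ by
a positive constant. In their proofs we therefore assume $n\sigma^2=1$, that is,
$\lmin(P_0)=1$. All three follow from one estimate, in which each step is classified by the
size of $\Gamma_k$ relative to the variance that it uses.

\begin{proposition}\label{prop:master}
There is an absolute constant $c_0\in(0,1]$ for which the following holds. Let
$0<\varepsilon\le1/b$. Let $1\ge t_0\ge\dots\ge t_n=0$, where $t_0$ is constant, $t_k$ is
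$\F_{k-1}$-measurable for $k\ge1$, and $P_k\succeq t_kI$ for all $k$. Let
$\psi:[0,1]\to[0,\infty)$ be a deterministic function with
\begin{equation}\label{eq:budget}
\int_0^1\psi(t)\Big(b^2+\frac1{\varepsilon^2+t}\Big)dt\le c_0\varepsilon .
\end{equation}
Put $s_k=(\varepsilon^2+t_k)^{1/2}$, $I_k=(t_k,\min\{t_{k-1},t_k+\varepsilon^2\}]$ and
$B_k=\{\Gamma_k>\int_{I_k}\psi\}$. Then
\begin{equation}\label{eq:master}
\rho_n\lesssim b\varepsilon+b^3\sum_{k=1}^n\E\Gamma_k
+\sum_{k=1}^n\E\big[\Gamma_k\,\omega(s_k)^3\one_{B_k}\big].
\end{equation}
\end{proposition}

\begin{proof}
Let $W_k=(S_k,P_k+\varepsilon^2I)$ and $a_k=\min\{s_k,1/b\}$. Apply Lemma~\ref{lem:step} at
$W_{k-1}$ with $\xi=X_k$, $\Theta=D_k-V_k$ and $s=s_k$. Both $\xi$ and $\xi\xi^\top+\Theta$ have
conditional mean zero. Also $\E_{k-1}R^3\lesssim\Gamma_k$, because
$\|V_k\|_{\max}^{3/2}\le\E_{k-1}\|X_k\|_\infty^3$. So for each pair $(F,g)$ in the lemma,
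\begin{equation}\label{eq:drift}
\E_{k-1}[F(W_k)\wedge1]\le F(W_{k-1})+Ce_k\quad\text{on }\{g(W_{k-1})\le1\},
\end{equation}
where
\[
e_k=\Gamma_k\big(b^3+\min\{\omega(s_k)^3,a_k^{-3}h_{a_k}(W_{k-1})\}\big).
\]
Define the finite quantities
\[
\mathcal E=\sum_k\E e_k,\qquad
\mathcal D=\sup_{\varepsilon\le r\le1/b}\ \sup_\tau\E[g_r(W_\tau)\wedge1],
\]
where $\tau$ runs over stopping times with values in $\{0,\dots,n\}$.

\emph{Step 1: bound $\mathcal D$ by $\mathcal E$.}
The process $(g_r(W_k)\wedge1)-C\sum_{j\le k}e_j$ is a supermartingale. Indeed, the required
inequality is \eqref{eq:drift} when $g_r(W_{k-1})\le1$, and it is trivial otherwise.
Lemma~\ref{lem:mean} gives $g_r(W_0)\lesssim b\varepsilon$. By optional stopping,
\begin{equation}\label{eq:DE}
\mathcal D\lesssim b\varepsilon+\mathcal E .
\end{equation}

\emph{Step 2: bound $\mathcal E$ by $\mathcal D$.}
We have $\omega(s_k)^3\lesssim1/(\varepsilon s_k^2)\le1/(\varepsilon a_k^2)$ and
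$a^{-3}h_a=g_a/(\varepsilon a^2)$. Put $a(t)=\min\{(\varepsilon^2+t)^{1/2},1/b\}$. For
$t\in I_k$ we have $a_k\le a(t)\le\sqrt2a_k$, so \eqref{eq:mono} gives
\[
\min\{\omega(s_k)^3,a_k^{-3}h_{a_k}(W_{k-1})\}\lesssim
\frac{g_{a(t)}(W_{k-1})\wedge1}{\varepsilon\,a(t)^2}.
\]
For $t>0$ let $\tau(t)=\min\{k\ge0:t_{k+1}<t\}$. This is a stopping time, since $t_{k+1}$ is
$\F_k$-measurable. The intervals $I_k$ are disjoint, and $\tau(t)=k-1$ for $t\in I_k$. Using
$\Gamma_k\le\int_{I_k}\psi$ on $B_k^c$, we obtain
\[
\sum_k\one_{B_k^c}\,(e_k-b^3\Gamma_k)\lesssim
\int_0^1\frac{\psi(t)}{\varepsilon\,a(t)^2}\big(g_{a(t)}(W_{\tau(t)})\wedge1\big)\,dt .
\]
By \eqref{eq:budget}, the right side has expectation at most $c_0\mathcal D$. Therefore
\[
\mathcal E\le b^3\sum_k\E\Gamma_k+\sum_k\E[\Gamma_k\omega(s_k)^3\one_{B_k}]+Cc_0\mathcal D .
\]
If $c_0$ is small enough, this and \eqref{eq:DE} show that $\mathcal D+\mathcal E$ is at most
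a constant times the right side of \eqref{eq:master}.

\emph{Step 3: compare the probabilities.}
Let $\tau$ be the first $k$ with $g_\varepsilon(W_k)>1$, or $n$ if there is none. Then
$\PP(\tau<n)\le\mathcal D$. Summing \eqref{eq:drift} up to $\tau$, for $F=u$ and for $F=1-u$,
gives $|\E u(W_\tau)-u(W_0)|\lesssim\mathcal E$. Hence
\[
|\E u(W_n)-u(W_0)|\lesssim\mathcal D+\mathcal E.
\]
By \eqref{eq:reg} and \eqref{eq:harnack},
$K_\varepsilon(S_n)=h_\varepsilon(S_n,0)\lesssim g_\varepsilon(W_n)$. Thus \eqref{eq:smooth} gives
\[
|\PP(S_n\in A)-\E u(W_n)|\lesssim\E[K_\varepsilon(S_n)\wedge1]\lesssim\mathcal D .
\]
Finally, \eqref{eq:smooth} and Lemma~\ref{lem:mean} give
$|\PP(P_0^{1/2}Z\in A)-u(W_0)|\lesssim h_\varepsilon(0,P_0)\lesssim b\varepsilon$. Add these
three estimates and take the supremum over $A$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:lyap} and \ref{thm:ratio}}

\paragraph{Proof of Theorem~\ref{thm:lyap}.}
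Let $\Gamma=\sum_k\E\Gamma_k$. We may assume $b^3\Gamma\le1$. Take $t_k=0$, $\psi=0$ and
$\varepsilon=(\Gamma/b)^{1/4}\le1/b$. Then \eqref{eq:master} gives
$\rho_n\lesssim b\varepsilon+b^3\Gamma+\Gamma\varepsilon^{-3}\lesssim(b^3\Gamma)^{1/4}$. \qed

\paragraph{Proof of Theorem~\ref{thm:ratio}.}
In our normalization $\delta=M$. By Assumption~\ref{as:qv}, $P_k=P_0-\sum_{j\le k}V_j$ is
$\F_{k-1}$-measurable. Take
\[
t_k=\lmin(P_k),\qquad\psi\equiv\delta,\qquad
\varepsilon=3c_0^{-1}\delta\big(b^2+\log_+(1/\delta)\big).
\]
The claim is $\rho_n\lesssim b\varepsilon$, so we may assume $\varepsilon\le1/b$. Since
$\varepsilon\ge\delta$, we have $\log(1+\varepsilon^{-2})\le3\log_+(1/\delta)$, and
\eqref{eq:budget} holds.

Let $\lambda_k=\lmin(V_k)$. Superadditivity of $\lmin$ gives $\lambda_k\le t_{k-1}-t_k$. From
$\lambda_k^{3/2}\le\Gamma_k\le\delta\lambda_k$ we get $\lambda_k\le\delta^2\le\varepsilon^2$. So
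$I_k$ has length at least $\lambda_k$, and every $B_k$ is null. Moreover
$\sum_k\Gamma_k\le\delta\sum_k\lambda_k\le\delta$. Now \eqref{eq:master} gives
$\rho_n\lesssim b\varepsilon+b^3\delta\lesssim b\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:Lp}}

It suffices to treat $p<\infty$. The case $p=\infty$ follows by applying \eqref{eq:Lp} with
exponent $\log_+(1/\delta)$.

In our normalization $\nu=\alpha\delta$ and $n\alpha\le1$. We may assume $\delta b\le1$. Put
\[
\theta=(\delta b)^{-1/(p+1)}\ge1,\qquad\varepsilon=C_1\delta(b^2+p\theta),
\]
where $C_1\ge1$ is a large absolute constant. Since
$\delta b\theta=\theta^{-p}=(\delta b)^{p/(p+1)}$, the claim is $\rho_n\lesssim b\varepsilon$.
So we may assume $\varepsilon\le1/b$.

Take $t_k=\alpha(n-k)$. As $V_n=P_{n-1}\succeq\alpha I$, we have $\alpha^{3/2}\le\nu$, and hence
$\alpha\le\delta^2\le\varepsilon^2$. Thus $I_k=(t_k,t_k+\alpha]$. Choose
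\[
\psi(t)=2\delta+2\delta\theta\,(1+t/\varepsilon^2)^{-1/(4p)}\one\{t\le2/b^2\}.
\]
The first summand contributes at most
$2\delta(b^2+3\log_+(1/\delta))\lesssim\delta(b^2+p\theta)$ to the integral in
\eqref{eq:budget}, because $\log(1/\delta)=\log b+(p+1)\log\theta$. For $t\le2/b^2$ we have
$b^2\le3/(\varepsilon^2+t)$, so the second summand contributes at most
$8\delta\theta\int_0^\infty(1+v)^{-1-1/(4p)}dv=32p\delta\theta$. Hence \eqref{eq:budget} holds
if $C_1$ is large.

The second term in \eqref{eq:master} is at most $b^3n\nu\le b^3\delta\le b\varepsilon$. For the
third term we use
\[
\E[\Gamma_k\one\{\Gamma_k>\nu w\}]\le\nu w^{1-p}\qquad(w>0).
\]

\paragraph{Steps with $t_k\le b^{-2}$.}
On $I_k$ we have $t\le2/b^2$ and $1+t/\varepsilon^2\le2s_k^2/\varepsilon^2$. So
$\int_{I_k}\psi\ge\nu\theta(s_k/\varepsilon)^{-1/(2p)}$, and
$\E[\Gamma_k\one_{B_k}]\le\nu\theta^{1-p}(s_k/\varepsilon)^{1/2}$. Since
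$\omega(s)^3(s/\varepsilon)^{1/2}\lesssim\varepsilon^{-3}(s/\varepsilon)^{-9/4}$, these steps
contribute at most a constant times
\[
\frac{\delta\theta^{1-p}}{\varepsilon^3}\sum_k\alpha\,(1+t_k/\varepsilon^2)^{-9/8}
\le\frac{\delta\theta^{1-p}}{\varepsilon^3}(\alpha+8\varepsilon^2)
\lesssim\theta^{-p}\le b\varepsilon .
\]

\paragraph{Steps with $t_k>b^{-2}$.}
Here $\int_{I_k}\psi\ge2\nu$, so $\E[\Gamma_k\one_{B_k}]\le2^{1-p}\alpha\delta$. Since $\omega$
is decreasing and $\alpha\le b^{-2}$,
\[
\sum_{t_k>b^{-2}}\alpha\,\omega(s_k)^3\le\alpha\,\omega(1/b)^3+\int_{b^{-2}}^\infty\omega(\sqrt t)^3dt
\lesssim b\log^{3/2}\frac{e}{b\varepsilon}.
\]
As $b\varepsilon\ge\delta b=\theta^{-(p+1)}$, these steps contribute at most a constant times
\[
2^{-p}\delta b\,\big(1+(p+1)\log\theta\big)^{3/2}\lesssim\delta b\theta\le b\varepsilon .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

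Write $\bar S_k=S_k/\sqrt n$, and use natural filtrations. Define $z>1$ by
$\bar\Phi(z)=1/(8d)$. Then $z\asymp\sqrt L$ and $\phi(z)\asymp z/d$. Consequently,
\begin{equation}\label{eq:dens}
\text{the $\mathcal N(0,w)$ density is $\asymp z/d$ on $[z-1/z,z+1/z]$ whenever }
1-\tfrac1{2z^2}\le w\le1 .
\end{equation}
We use the standard bound $\E\|Z\|_\infty^3\lesssim L^{3/2}$. We take $C_0$ so large that
$\nu\ge4$ and every term $CL^{3/2}$ below is at most $\nu/2$. By monotone limits, $\rho_n$ also
controls open and closed orthants.

\paragraph{Step 1: the term $\delta L^{3/2}$.}
For a constant $H\ge1$, put
\[
q=\min\Big\{\frac1{2H^2},\frac{\delta z^3}{8H^3}\Big\},\qquad v=\frac{qH^2}{z^2},\qquad
X_k=\sqrt{1-v}\,Z_k+\frac{H\sqrt n}{z}\,\eta_k\zeta_k .
\]
Here $Z_k$ is standard Gaussian, $\eta_k$ is Bernoulli with mean $q/n$, $\zeta_k$ is uniform on
$\{-1,1\}^d$, and all are independent. Then $V_k=I$ and
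$\Gamma_k\le CL^{3/2}+4\sqrt n\,qH^3/z^3\le\nu$. All the $\eta_k$ vanish with probability at
least $1-q$. By \eqref{eq:dens},
\[
\PP(\max_j\bar S_{n,j}\le z)-\Phi(z)^d\ge\Phi(z+zv/2)^d-\Phi(z)^d-q\ge cz^2v-q=(cH^2-1)q .
\]
Fix $H$ with $cH^2\ge2$. Then $\rho_n\ge q\gtrsim\min\{1,\delta L^{3/2}\}$.

\paragraph{Step 2: parts (a) and (b).}
We give the maximum an atom by running, in each coordinate, a version of the univariate
construction in \cite[Section 3]{DMR}. Let $1\le N<n$ and $0<\varepsilon\le c_1/z$, where
$c_1\le1/2$ is a small absolute constant. The coordinates of $\bar S$ are independent copies of
the following process.

The first $n-N$ increments are independent $\mathcal N(0,(1-\varepsilon^2)/(n-N))$ variables.
Call coordinate $j$ \emph{active} if $G=z-\bar S_{n-N,j}$ lies in $[\varepsilon,2\varepsilon]$.
Given the first $n-N$ increments, the last $N$ are independent. In an inactive coordinate they
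are $\mathcal N(0,\varepsilon^2/N)$. In an active coordinate they take each of the values
$\pm G$ with probability $\varepsilon^2/(2NG^2)$, and vanish otherwise. The $V_k$ are
deterministic and $\Sigma_n=I$.

By \eqref{eq:dens}, a coordinate is active with probability $\pi\asymp\varepsilon z/d$. Choose
$c_1$ so that $d\pi\le1/8$. Then $\PP(\bar S_{n,j}\ge z)\le\pi+\bar\Phi(z)\le1/(4d)$. An active
coordinate makes exactly one jump, equal to $+G$, with probability at least
$\frac18(1-1/N)^{N-1}\ge1/(8e)$. The Gaussian maximum has no atom, so
\begin{equation}\label{eq:atom}
2\rho_n\ge\PP(\max_j\bar S_{n,j}=z)\ge\frac{d\pi}{8e}\Big(1-\frac1{4d}\Big)^{d-1}
\gtrsim\varepsilon z .
\end{equation}
The number $J$ of active coordinates is binomial with mean at most $1/8$. Hence
$\E J^p\le C_p\varepsilon z$. For both choices of $N$ below we have $V_k\preceq2I$, and therefore
\[
\Gamma_k\le CL^{3/2}+2Jn^{3/2}\varepsilon^3/N .
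\]

For (a), take $N=\lfloor n/2\rfloor$. Then $\E\Gamma_k\le\nu/2+C\sqrt n\,\varepsilon^4z$. This is
at most $\nu$ if $\varepsilon z=c\min\{1,(\delta z^3)^{1/4}\}$ with $c$ small. Now apply
\eqref{eq:atom}.

For (b), take $\varepsilon^2=N/n$, so that $V_k=I$. Then
$\|\Gamma_k\|_{L^p}\le\nu/2+C_p\sqrt n\,\varepsilon(\varepsilon z)^{1/p}$. This is at most $\nu$
for $\varepsilon\le\varepsilon_0$, where
$\varepsilon_0z=c_p\min\{1,(\delta z)^{p/(p+1)}\}$ and $c_p\le c_1$ is small. If
$n\varepsilon_0^2\ge1$, choose $N=\lfloor n\varepsilon_0^2\rfloor$; then \eqref{eq:atom} gives
$\rho_n\gtrsim\varepsilon_0z$. Otherwise $\varepsilon_0<n^{-1/2}\le\delta$, and Step~1 already
gives $\rho_n\gtrsim\varepsilon_0z$. The better of this example and that of Step~1 proves (b).

\paragraph{Step 3: part (c).}
By Step~1 we may assume $\log(1/\delta)\ge C_2L$ for a large absolute constant $C_2$. Then
$\delta$ and $z\delta^{1/4}$ are as small as we wish, and $1/n\le\delta^2$. We introduce
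skewness according to the position of the partial sum, an idea used in
\cite{Bolthausen,SuSun}.

Let $t_k=1-k/n$ and $B=\nu/2$. Let $\eta$ equal $B$ with probability $1/(1+B^2)$, and $-1/B$
otherwise. Then $\E\eta=0$, $\E\eta^2=1$, $\E\eta^3=B-1/B$, $\E|\eta|^3\le B$ and
$\E\eta^4\le B^2$. For the indices $k$ with $\delta\le t_k\le\sqrt\delta$, put
\[
E_k=\{z-\sqrt{t_k}/2<\max_j\bar S_{k-1,j}\le z\}.
\]
Given $\F_{k-1}$, let the coordinates of $X_k$ be independent. On $E_k$, the first coordinate
attaining the maximum receives a copy of $\eta$. In all other cases the coordinates are standard
normal. Then $V_k=I$ and $\Gamma_k\le CL^{3/2}+B\le\nu$.

Set $U_k=\prod_j\Phi((z-\bar S_{k,j})/\sqrt{t_k})$ for $k<n$, and
$U_n=\one\{\max_j\bar S_{n,j}\le z\}$. Then $\rho_n\ge\E U_n-U_0$, and a Gaussian step leaves
the conditional mean of $U$ unchanged. On $E_k$, expand the factor of the modified coordinate
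to third order and compare with a Gaussian step. Since $-\Phi'''\ge c$ on $[0,1/2]$, the
conditional mean of this factor exceeds its previous value by at least
\[
\frac{cB}{(nt_k)^{3/2}}-\frac{CB^2}{(nt_k)^2}\gtrsim\frac{\delta}{nt_k^{3/2}},
\]
where we used $\delta/\sqrt{t_k}\le\sqrt\delta$. The product of the other factors has
conditional mean at least $U_{k-1}$. Hence
\begin{equation}\label{eq:gain}
\rho_n\gtrsim\sum_{\delta\le t_k\le\sqrt\delta}\frac{\delta}{nt_k^{3/2}}\,\E[U_{k-1}\one_{E_k}].
\end{equation}

For each $v$, the quantity $\E[U_{k-1}\one\{\max_j\bar S_{k-1,j}\le v\}]$ is the probability
that $\bar S_{k-1,j}\le\min\{v,z-\sqrt{t_{k-1}}Z_j\}$ for all $j$. This is a mixture of orthant
probabilities. Apply Theorem~\ref{thm:ratio} to the first $k-1\ge n/2$ increments. It shows that
this quantity is within $C\delta z\log(1/\delta)$ of $\Psi(v)^d$, where
\[
\Psi(v)=\PP(Y\le v,\ Y+\sqrt{t_{k-1}}Z\le z),\qquad Y\sim\mathcal N(0,1-t_{k-1}).
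\]
Let $z'=z-\sqrt{t_k}/2$. By \eqref{eq:dens},
\[
\Psi(z)-\Psi(z')\ge\tfrac12\PP(z'<Y\le z)\gtrsim z\sqrt{t_k}/d,\qquad
\Psi(z')\ge1-\bar\Phi(z')-\bar\Phi(z)\ge1-\frac1{2d}.
\]
So $\E[U_{k-1}\one_{E_k}]\ge cz\sqrt{t_k}-C\delta z\log(1/\delta)\gtrsim z\sqrt{t_k}$, because
$t_k\ge\delta$. Substituting in \eqref{eq:gain} gives
$\rho_n\gtrsim\delta z\sum_{\delta\le t_k\le\sqrt\delta}(nt_k)^{-1}\gtrsim\delta z\log(1/\delta)$,
which proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:markov}}

In this proof, constants may depend on the parameters listed in the theorem. Let $\F_0$ be
trivial and $\F_k=\sigma(Y_0,\dots,Y_k)$ for $k\ge1$. Then $V_1=\E V(Y_0)$ and $V_k=V(Y_{k-1})$
for $k\ge2$. In particular, $V_k\succeq\alpha I$ and $\alpha\le\sigma^2\le\beta$.

Define $w(y)=\sum_{i\ge0}\|\mathsf P^iV(y)-\Sigma\|_{\max}$. The $i$-th summand is at most
$\beta$. Summing the squares of the entries shows that its $L^2(\mu)$ norm is at most
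$d\beta\lambda^i$. Thus, for $r\ge2$,
\[
\|w\|_{L^r(\mu)}\le\beta\sum_{i\ge0}\min\{1,(d\lambda^i)^{2/r}\}\le C(L+r).
\]
H\"older's inequality, applied under the stationary chain to the density of $Y_0$, then gives
$\|w(Y_k)\|_{L^r}\le C(L+r)$ for all $k\ge0$.

By the Markov property, $\|P_k-(n-k)\Sigma\|_{\max}\le w(Y_k)$ for $k\ge1$. Since
$D_k=P_k-\E_{k-1}P_k$, it follows that $\|D_k\|_{\max}\le w(Y_k)+\E_{k-1}w(Y_k)$. So
\eqref{eq:hyp} holds with $p=2\log(2n)$ and $\nu=C\log^{3/2}(2nd)$. For these values
$(\delta\sqrt L)^{-1/(p+1)}\le C$, and Theorem~\ref{thm:Lp} gives
\[
\rho_n\le C\sqrt L\,\log^{5/2}(2nd)/\sqrt n .
\]

It remains to replace $\Sigma_n$ by $\Sigma$. We have
$\|\Sigma_n-\Sigma\|_{\max}\le\E w(Y_0)/n\le CL/n$. Lemma~\ref{lem:mean} and \eqref{eq:du}, with
$s=1/b$ and $T=0$, give $\|\nabla^2u(x,Q)\|_1\lesssim L$ for $Q\succeq I$. Both $\Sigma_n$ and
$\Sigma$ dominate $\alpha I$. After rescaling, \eqref{eq:heat} bounds the distance between the
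two Gaussian laws by $\min\{1,CL^2/n\}\le CL/\sqrt n$. \qed

\section{Proofs of the supporting lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:mean}}

By convolution it suffices to treat $Q=I$. Let $\mu_i=y_i(x)$ and
$G_i=y_i(x+Z)\sim\mathcal N(\mu_i,1)$. Put
\[
\kappa=1+b^{-1}\sum_ie^{-\mu_i^2/2}\le2d .
\]
For real $v$ and $\mu$ we have $(v-\mu)^2/2+\ell|v|\ge\min\{\mu^2,\ell^2\}/2$. Since
$e^{-\ell^2/2}=1/(2d)$ and $b=6\ell$, this gives
$\sum_i\phi(v-\mu_i)\sech(bv)\lesssim b\kappa e^{-5\ell|v|}$. Integrating,
\[
\sum_i\E\frac{\sech(bG_i)}{1+G_i^2/r^2}\lesssim br\kappa,\qquad
\sum_i\E\sech(bG_i)\lesssim\kappa .
\]
Expand $K_r$ into terms indexed by $i$ from the sum in \eqref{eq:K} and by a summand of the
numerator of $\chi$. If that summand is $\sech(by_{i'})$ with $j(i')=j(i)$, bound it by one. In
each term, delete from the denominator the faces of the at most two coordinates that occur in
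the numerator. The coordinates are independent, so
\[
h_r(x,I)\lesssim br\kappa^2\max_{|J|\le2}\E\frac1{N_J},\qquad
N_J=1+\sum_{i:\,j(i)\notin J}e^{bG_i}.
\]

It remains to show that $\E[1/N_J]\lesssim\kappa^{-2}$, and we may assume $\kappa>2$. Let
$t=2b^{-1}\log\kappa\in(0,\ell/6]$. For $|\mu_i|\le\ell$, the Gaussian tail lower bound gives
\[
\PP(G_i>t)\ge\bar\Phi(|\mu_i|+t)\gtrsim\ell^{-1}e^{-\mu_i^2/2-3\ell t/2}
=\ell^{-1}\kappa^{-1/2}e^{-\mu_i^2/2}.
\]
The sum of $e^{-\mu_i^2/2}$ over these indices is at least $b(\kappa-1)-1\ge b\kappa/4$. Hence
$\sum_i\PP(G_i>t)\ge c\sqrt\kappa$. The two events $\{G_i>t\}$ that belong to one coordinate
are disjoint. By independence, the probability that $G_i\le t$ for all $i$ with
$j(i)\notin J$ is at most $e^{2-c\sqrt\kappa}$. Therefore
$\E[1/N_J]\le e^{-bt}+e^{2-c\sqrt\kappa}\lesssim\kappa^{-2}$. \qed

\subsection{Proof of Lemma~\ref{lem:deriv}}

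Put $\Omega(x)=\sum_i\exp\{-(\Delta(x)^2+y_i(x)^2)/(8s^2)\}$. We have
\[
2b\Delta\le\frac{\Delta^2}{8s^2}+8b^2s^2,\qquad
b|y|\le\frac{y^2}{16s^2}+4b^2s^2,\qquad e^{-y^2/(16s^2)}\lesssim\frac1{1+y^2/s^2}.
\]
Together with \eqref{eq:chi}, and then \eqref{eq:reg} and \eqref{eq:harnack}, these give
\begin{equation}\label{eq:Omega}
\Omega(x)\lesssim e^{12b^2s^2}K_s(x)\lesssim e^{Cb^2s^2}h_s(x,s^2I).
\end{equation}
If $x\in A$, then $\Delta=0$ and $1-u(x,s^2I)\le\sum_i\bar\Phi(|y_i|/s)\le\Omega$. If
$x\notin A$, then $\Delta=y_i$ for some $i$, and $u(x,s^2I)\le e^{-\Delta^2/(2s^2)}\le\Omega$.
This proves \eqref{eq:smooth}.

The bounds \eqref{eq:du} and \eqref{eq:dh} are preserved by convolution with
$\mathcal N(0,Q-s^2I)$. So we prove them for $Q=s^2I$.

\paragraph{Proof of \eqref{eq:du}.}
Write $u=\prod_j\theta_j$ with $\theta_j=\PP(x_j+sZ\in[a_j^-,a_j^+])\in(0,1)$. Put
\[
p_j=1-\theta_j,\qquad q_j=p_j\theta_j,\qquad\zeta_j=\sqrt{\log(e/q_j)},\qquad\Lambda=\sum_jp_j .
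\]
Let $H_m$ be the $m$-th Hermite polynomial. The derivative $s^m\theta_j^{(m)}$ is the integral of
$H_m(Z)$ over an event of probability $\theta_j$. As $\E H_m(Z)=0$, it is also minus the
integral over the complement. For an event $E$ of probability $\pi$, H\"older's inequality with
exponent $\log(e/\pi)$ gives $\E[|H_m(Z)|\one_E]\lesssim\pi\log^{m/2}(e/\pi)$. Using the less
likely of the two events, we get $|\theta_j^{(m)}|\lesssim s^{-m}\theta_jp_j\zeta_j^m$.

Group the entries of $\nabla^mu$ according to which indices coincide. H\"older's inequality for
the weights $p_j$ then yields
\[
s^m\|\nabla^mu\|_1\lesssim
u\sum_{l=1}^m\ \sum_{\substack{m_1+\dots+m_l=m\\ m_1,\dots,m_l\ge1}}\ \prod_{k=1}^l\sum_jp_j\zeta_j^{m_k}
\lesssim u(1+\Lambda)^3\sum_jp_j\zeta_j^m .
\]
Since $u\le e^{-\Lambda}$, the indices with $\zeta_j\le T$ contribute $O(T^m)$. For
$\zeta_j>T$, use $u(1+\Lambda)^3\lesssim u^{3/4}$ and $u\le\theta_j$ to obtain
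\[
u(1+\Lambda)^3p_j\zeta_j^m\lesssim u^{1/4}q_j^{1/2}\zeta_j^m\lesssim e^{-T^2/8}(uq_j)^{1/4}.
\]
Now $u\le e^{-\Delta^2/(2s^2)}$. Also $q_j\le\PP(s|Z|\ge|y_i|)\le e^{-y_i^2/(2s^2)}$, where $i$
is the face of coordinate $j$ nearer to $x_j$. So $\sum_j(uq_j)^{1/4}\le\Omega$, and
\eqref{eq:Omega} gives \eqref{eq:du}.

\paragraph{Proof of \eqref{eq:dh}.}
Write $K_r=\sum_ik_{r,i}$ with $k_{r,i}=\chi\sech(by_i)/(1+y_i^2/r^2)$. Fix $i$ and put
$j=j(i)$. When differentiating $\E k_{r,i}(x+sZ)$, let the derivatives in $x_j$ act on the
Gaussian density. The other derivatives act only on the $b$-regular factor $\chi\sech(by_i)$.
With $N=1+bs+|Z_j|$, this gives
\[
s^m\|\nabla^m\E k_{r,i}(x+sZ)\|_1\lesssim\E[N^mk_{r,i}(x+sZ)].
\]
On $\{N>T\}$ we have $N^m\lesssim e^{N^2/8-T^2/16}$. Hence, in all cases,
\[
N^m\lesssim T^m+e^{Cb^2s^2-T^2/16}e^{Z_j^2/4}.
\]
Also $k_{r,i}\le k_{s,i}$. Fix the coordinates of $Z$ other than $Z_j$, and view
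$k_{s,i}(x+sZ)$ as a function $k(Z_j)$. By regularity, $\log k$ is Lipschitz with constant
$\kappa=C(1+bs)$. Therefore
\[
\E[e^{Z_j^2/4}k(Z_j)]\le k(0)\,\E e^{Z_j^2/4+\kappa|Z_j|}\lesssim e^{\kappa^2}k(0)
\le e^{\kappa^2+\kappa}\,\E k(Z_j),
\]
where the last step uses $\E e^{-\kappa|Z_j|}\ge e^{-\kappa}$. Integrating over the other
coordinates and summing over $i$ gives \eqref{eq:dh}. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

We first record two bounds, for $1\le m\le4$. If $\varepsilon\le v\le1/b$, then at covariances
dominating $v^2I$,
\begin{equation}\label{eq:local}
\|\nabla^mF\|_1\lesssim v^{-m}h_v .
\end{equation}
For $u$, $1-u$ and $g_r$ with $r\le v$, this is Lemma~\ref{lem:deriv} with $T=0$. For $r>v$,
\eqref{eq:reg} and \eqref{eq:mono} give
$\|\nabla^mg_r\|_1\lesssim\varepsilon r^{1-m}v^{-2}h_v\le v^{-m}h_v$.

Next let $\kappa=b+\omega(s)$. At covariances dominating $s^2I$,
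\begin{equation}\label{eq:global}
\|\nabla^mg\|_1\lesssim\kappa^mg,\qquad\|\nabla^mF\|_1\lesssim\kappa^m(1+g).
\end{equation}
For $g_r$ with $r>s$ this follows from \eqref{eq:reg}. In the other cases, apply
Lemma~\ref{lem:deriv} with $T^2=16(Cb^2s^2+2\log(es/\varepsilon))$. Then
$1\le T\lesssim s\kappa$, and \eqref{eq:mono} gives $e^{Cb^2s^2-T^2/16}h_s\le h_r$ for
$\varepsilon\le r\le s$. This proves \eqref{eq:global}.

Write $\mathcal L=\langle\nabla F,\xi\rangle+\frac12\langle\nabla^2F,\xi\xi^\top+\Theta\rangle$,
evaluated at $(x,Q)$. We must bound
\[
\mathcal R=\big(F(x+\xi,Q+\Theta)\wedge1\big)-F(x,Q)-\mathcal L
\]
from above. Since $F\ge0$, we always have $\mathcal R\le1+|\mathcal L|$. Let
$\mathcal U=\{(x+v_1\xi,Q+v_2\Theta):v_1,v_2\in[0,1]\}$. All covariances in $\mathcal U$
dominate $s^2I$. Expanding first in the covariance, using \eqref{eq:heat}, and then in $x$,
gives
\begin{equation}\label{eq:taylor}
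\mathcal R\le CR^3\sup_{\mathcal U}\|\nabla^3F\|_1+CR^4\sup_{\mathcal U}\|\nabla^4F\|_1 .
\end{equation}

\paragraph{First bound: $\mathcal R\le C\kappa^3R^3$.}
If $\kappa R\le1$, then $g\lesssim1$ on $\mathcal U$, by \eqref{eq:harnack}, \eqref{eq:global}
and $g(x,Q)\le1$. The bound follows from \eqref{eq:global} and \eqref{eq:taylor}. If
$\kappa R>1$, then $1+|\mathcal L|\lesssim1+\kappa R+\kappa^2R^2\lesssim\kappa^3R^3$.

\paragraph{Second bound: $\mathcal R\le CR^3(b^3+a^{-3}h_a(x,Q))$.}
If $R\le a$, then $h_a\lesssim h_a(x,Q)$ on $\mathcal U$, by \eqref{eq:reg} and
\eqref{eq:harnack}. The bound follows from \eqref{eq:local} and \eqref{eq:taylor}.

If $R>a$, then \eqref{eq:local} gives $|\mathcal L|\lesssim(R/a)^3h_a(x,Q)$. For $R>1/b$ we
conclude from $\mathcal R\le1+|\mathcal L|$ and $1\le b^3R^3$.

Finally let $a<R\le1/b$. Join the two arguments of $F$ by the three segments
\[
(x,Q)\to(x,Q+R^2I)\to(x+\xi,Q+\Theta+R^2I)\to(x+\xi,Q+\Theta).
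\]
By \eqref{eq:mono}, \eqref{eq:reg} and \eqref{eq:harnack}, we have $h_v\lesssim H:=h_R(x,Q)$
along the whole path, for every $v\le R$. On the middle segment the covariance dominates
$R^2I$, so by \eqref{eq:heat} and \eqref{eq:local} the function $F$ changes by $O(H)$. On the
other two segments, the covariance with added term $wI$ dominates $\max\{a^2,w\}I$. There $F$
changes by at most
\[
CH\int_0^{R^2}\frac{dw}{\max\{a^2,w\}}\lesssim\frac Ra\,H .
\]
Since $H\le(R/a)^2h_a(x,Q)$, the total change is $O((R/a)^3h_a(x,Q))$. This proves the second
bound.

As $\kappa^3\lesssim b^3+\omega(s)^3$, the smaller of the two bounds gives the lemma. \qed

\end{document}
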